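\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\bS}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sym}{\mathsf{sym}}
\newcommand{\sksym}{\mathsf{skew\mbox{-}sym}}
\newcommand{\herm}{\mathsf{Herm}}
\newcommand{\free}{\mathsf{Free}}
\newcommand{\hur}{\mathsf{Hur}}
\newcommand{\wed}{\mathsf{Wedge}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
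\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\inp}[2]{\langle #1,\,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{$\blacksquare$\vskip 2ex}
\newcommand{\vone}{\vskip 2ex}

\begin{document}

\title{\sc A converse of the structured mapping theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent{\bf Abstract.} Call a real linear space $\bS$ of real or complex $m$-by-$n$ matrices lossless if every equation $AX=B$ that is solvable in $\bS$ has a solution in $\bS$ whose spectral norm equals the unstructured minimum. Symmetric, skew-symmetric and Hermitian matrices are known to form lossless spaces. For $n\ge3$ we determine all lossless spaces, up to linear bijections that preserve $A^HA$. They are built from unconstrained rows, multiples of the identity, and at most one further block, which is symmetric, skew-symmetric, Hermitian or a wedge product. For square matrices of order $n\ge 3$ this gives a short list, with six exceptional real classes of orders $4$, $7$ and $8$. For $n=2$ we show that losslessness is equivalent to a cubic identity. As an application, for $n\geq 3$, we characterize the Jordan and Lie algebras of unitary orthosymmetric scalar products by the norms of their optimal mappings.}

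\vone\noindent{\bf Keywords.} Structured mapping problem, norm-preserving extension, structured backward error, Jordan and Lie algebras, Wigner's theorem, Hurwitz--Radon spaces.

\vone\noindent{\bf AMS subject classification:} 15A24, 15A60, 47A20, 65F15.

\section{Introduction}
Suppose that an eigensolver is applied to a Hamiltonian matrix $A$ and returns a matrix $X$ of full column rank and a square matrix $D$ with $AX\approx XD$. The pair $(X,D)$ is exact for $A+E$ precisely when
\begin{equation}\label{res}
EX=B:=XD-AX .
\end{equation}
The least spectral norm of a solution $E$ is $\|BX^\dagger\|_2$. Now require $E$ to be Hamiltonian. Then (\ref{res}) may have no solution. But if it has one, the least norm is still $\|BX^\dagger\|_2$, by the structured mapping theorem of Adhikari and Alam \cite{AA}. The same is true for every Jordan or Lie algebra of a unitary orthosymmetric scalar product. It is natural to ask how much this property says about the structure.

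Let $\K=\R$ or $\C$. By a {\em structure} we mean a real linear subspace $\bS$ of $\K^{m\times n}$. Real linearity is needed in order to include Hermitian and complex Hamiltonian matrices. For $X\in\K^{n\times p}$ and $B\in\K^{m\times p}$, put
\[
\bS(X,B):=\{A\in\bS: AX=B\},\qquad \sigma_2^{\bS}(X,B):=\inf\{\|A\|_2:A\in\bS(X,B)\},
\]
and define $\sigma_F^{\bS}$ in the same way with the Frobenius norm. We call $\bS$ {\em lossless} if $\sigma_2^{\bS}(X,B)=\|BX^\dagger\|_2$ for all $p$ and all $X,B$ with $\bS(X,B)\neq\emptyset$.

\vone\noindent{\sc Problem 1.} {\bf (Classification problem)} Find all lossless structures.

\vone For the algebras of \cite{AA} one also has $\sigma_F^{\bS}(X,B)\le\sqrt2\,\|BX^\dagger\|_F$ whenever a solution exists. This suggests a second question.

\vone\noindent{\sc Problem 2.} {\bf (Recognition problem)} Do these two norm properties force a Jordan or Lie algebra of matrices to come from a unitary orthosymmetric scalar product?

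\vone Earlier work goes from a given structure to its optimal mappings. That Hermitian matrices are lossless is the finite-dimensional case of Krein's extension theorem \cite{Krein}, and also follows from the dilation theorem of Parrott \cite{Parrott} and Davis, Kahan and Weinberger \cite{DKW}. Jordan and Lie algebras were treated for $p=1$ by Mackey, Mackey and Tisseur \cite{MMT} and for all $p$ in \cite{AA}. Least-squares versions, two-sided constraints and further classes of matrices are studied in \cite{AA2,BS,BGH}. We know of two results in the opposite direction. Johnson and Rodman \cite{JR} classified the patterns of specified entries for which every partial contraction has a contractive completion; there the coordinates are fixed and the entries are not linked by linear relations. More recently, Pal and Tomar \cite{PT} showed that the structured singular value of a subspace of $\C^{n\times n}$ equals the spectral norm exactly when any unit vector can be mapped to any other by a matrix of norm one in the subspace. That condition concerns $p=1$, and it is met by every subspace containing the symmetric matrices. To our knowledge, Problems 1 and 2 have not been considered.

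We solve Problem 1 for $n\ge3$ and all $m$, over both fields, by giving a normal form under linear bijections that preserve $A^HA$ (Theorem~\ref{main}). No algebraic property of $\bS$ is assumed. The transpose and the conjugate transpose are produced by the proof, as the two alternatives in Wigner's theorem. For square matrices we make the list explicit (Theorem~\ref{square}); it contains exceptional structures coming from the quaternions and octonions. For $n=2$ the normal form fails, and we give a necessary and sufficient algebraic condition instead (Theorem~\ref{two}). For $n=1$ every structure is lossless. Finally, for $n\ge 3$, we show that the answer to Problem 2 is yes, except for the spaces defined by a constraint on the range (Theorem~\ref{recog}).

\vone\noindent{\bf Notation.} We put $d:=\dim_\R\K$. Lines, planes and subspaces are $\K$-linear unless they are called real. The orthogonal projection onto a subspace $\cX$ is $P_{\cX}$, and $x\perp w$ means $x^Hw=0$. We also use the real inner product $\inp{A}{B}:=\re\,\tr(B^HA)$ for matrices and vectors, and $E^\circ$ is the orthogonal complement of a real subspace $E$ with respect to it. The column space of $A$ is $\spn(A)$, and $[A;B]$ is $A$ stacked on top of $B$.

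\section{Lossless structures}
If $B=AX$, then $BX^\dagger=AP_{\cX}$ with $\cX=\spn(X)$. Hence $\bS$ is lossless if and only if for each $A\in\bS$ and each subspace $\cX\subset\K^n$ there is $A'\in\bS$ with
\begin{equation}\label{ext}
A'P_{\cX}=AP_{\cX}\quad\mbox{and}\quad\|A'\|_2=\|AP_{\cX}\|_2 .
\end{equation}
This condition involves only the lengths $\|Ax\|_2$, where $A\in\bS$ and $x\in\K^n$. We therefore call $\bS\subset\K^{m\times n}$ and $\bS'\subset\K^{m'\times n}$ {\em equivalent}, and write $\bS\simeq\bS'$, if there is a real linear bijection $\phi:\bS\to\bS'$ with $\phi(A)^H\phi(A)=A^HA$ for all $A\in\bS$. Equivalence preserves losslessness. For example, $M\bS\simeq\bS$ when $M$ is unitary.

For structures with $n$ columns, put $\bS_1\oplus\bS_2:=\{[A_1;A_2]:A_1\in\bS_1,\ A_2\in\bS_2\}$. If $\bS=\bS_1+\bS_2$ and $\inp{A_1x}{A_2x}=0$ for all $A_j\in\bS_j$ and all $x$, then $\bS\simeq\bS_1\oplus\bS_2$.

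As in \cite{AA}, the spaces of symmetric, skew-symmetric and Hermitian matrices of order $n$ are denoted by $\sym$, $\sksym$ and $\herm$, the last being used only for $\K=\C$. We call these three structures {\em classical}. Each has the form $\{C:C^*=\ep C\}$ with $*\in\{T,H\}$ and $\ep=\pm1$. We need three more families:
\[
\free_a:=\K^{a\times n},\qquad \hur_c:=\{[h_1I;\dots;h_cI]:h\in\R^c\},\qquad \wed:=\{W_v:v\in\K^n\}.
\]
Here $a,c\ge0$, and $W_vx:=(v_ix_j-v_jx_i)_{i<j}$ is the wedge product of $v$ and $x$, so that
\begin{equation}\label{wedge}
W_v^HW_v=\|v\|_2^2\,I-vv^H .
\end{equation}
For $n=3$ we have $\wed\simeq\sksym$. Over $\C$, $\wed$ is one of the spaces of creation operators studied by Neal and Russo \cite{NR}. A structure is equivalent to some $\hur_c$ exactly when $A^HA=n^{-1}\|A\|_F^2I$ for all its elements, that is, when it consists of multiples of isometries. Such a structure is called a {\em Hurwitz--Radon space}.

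We use the following two known results.

\begin{theorem}[Adhikari--Alam, {\cite[Theorem 3.3]{AA}}]\label{aa}
A classical structure $\cC$ is lossless, and $\sigma_F^{\cC}(X,B)\le\sqrt2\,\|BX^\dagger\|_F$ whenever $\cC(X,B)\ne\emptyset$.
\end{theorem}

\begin{theorem}[Wigner; see \cite{Geher,Ratz}]\label{wigner}
Let $\ell$ map the lines of $\K^n$ to lines of $\K^m$. Suppose that $|y^Hy'|=|x^Hx'|$ for all unit vectors $x,x'\in\K^n$ and all unit vectors $y\in\ell(\K x)$, $y'\in\ell(\K x')$. Then there is a linear or conjugate linear isometry $J:\K^n\to\K^m$ with $\ell(\K x)=\K Jx$ for all $x\neq0$.
\end{theorem}

For a subspace $\cY\subset\K^n$ and a unit vector $x$, define
\[
\bS[\cY]:=\{A\in\bS:A=AP_{\cY}\},\qquad E_x:=\{y\in\K^m:yx^H\in\bS\}.
\]
For orthonormal $x,w$, define
\[
\cG(x,w):=\{A\in\bS[\spn(x,w)]: Ax\in E_x^\circ,\ Aw\in E_w^\circ\}.
\]
With respect to $\inp{\cdot}{\cdot}$ we then have the orthogonal decomposition
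\begin{equation}\label{dec}
\bS[\spn(x,w)]=E_xx^H+E_ww^H+\cG(x,w).
\end{equation}
The space $\cG(x,w)=\cG(w,x)$ depends only on the lines $\K x$ and $\K w$.

\begin{lemma}\label{basic}
Let $\bS$ be lossless.
\begin{itemize}
\item[(a)] $\bS[\cY]$ is lossless as a space of maps on $\cY$. If $\bS\simeq\bS_1\oplus\bS_2$, then $\bS_1$ and $\bS_2$ are lossless.
\item[(b)] The number $\nu_k:=\dim_\R\bS[\cY]$ depends only on $k=\dim\cY$.
\item[(c)] For every $A\in\bS$ and every unit vector $x$,
\begin{equation}\label{key}
\dist(Ax,E_x)\le\|A(I-xx^H)\|_2 .
\end{equation}
In particular, $\|Ax\|_2=\|Aw\|_2$ for $A\in\cG(x,w)$.
\end{itemize}
\end{lemma}

\pf (a) For $A\in\bS[\cY]$ and $\cX\subset\cY$, apply (\ref{ext}) to the subspace $\cX+\cY^\perp$. For the second assertion, apply (\ref{ext}) to $[A_1;0]$ and to $[0;A_2]$.

(b) The space $\bS[\cY]$ is the kernel of $A\mapsto AP$, where $P=I-P_{\cY}$. The orthogonal projections of a given rank form a connected set, so it is enough to show that $\dim_\R\bS P$ is continuous in $P$. It is lower semicontinuous because it is the rank of a linear map. Suppose that $P_j\to P$ and $\dim_\R\bS P_j\ge r$ for all $j$. Choose $r$ orthonormal matrices in $\bS P_j$. By (\ref{ext}), each is of the form $AP_j$ with $A\in\bS$ and $\|A\|_2\le1$. Passing to convergent subsequences gives $r$ orthonormal matrices in $\bS P$. This proves upper semicontinuity.

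(c) Take $A'$ as in (\ref{ext}) for $\cX=x^\perp$. Then $Ax-A'x\in E_x$ and $\|A'x\|_2\le\|A(I-xx^H)\|_2$. For $A\in\cG(x,w)$, apply (\ref{key}) to $x$ and to $w$. \eop

For a lossless structure with $n\geq 2$ we put
\[
\delta(\bS):=\nu_2-2\nu_1=\dim_\R\cG(x,w).
\]
The numbers $\nu_k$ and $\delta$ are invariant under $\simeq$ and additive under $\oplus$. Counting dimensions gives $\delta(\free_a)=0$, and $\delta(\cC)=d$ for each classical $\cC$.

\section{Solution of the classification problem}

\begin{theorem}[Classification]\label{main}
Let $n\ge3$. A structure $\bS\subset\K^{m\times n}$ is lossless if and only if
\[
\bS\simeq\cC\oplus\free_a\oplus\hur_c
\]
for some $a,c\ge0$, where $\cC$ is one of $\{0\}$, $\sym$, $\sksym$, $\herm$ (if $\K=\C$) and $\wed$ (if $n\ge4$).
\end{theorem}

\pf {\bf Sufficiency.} Classical structures are lossless by Theorem~\ref{aa}. Consider $W_v$ and a subspace $\cX\neq\{0\}$. If $\dim\cX\ge2$, then $\cX$ contains a unit vector orthogonal to $v$, so $\|W_vP_{\cX}\|_2=\|W_v\|_2$ by (\ref{wedge}). If $\cX$ is spanned by a unit vector $x$, then $W_{v'}$ with $v'=(I-xx^H)v$ satisfies (\ref{ext}). So $\wed$ is lossless.

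Now let $\bS_1$ be lossless, $A\in\bS_1$ and $P=P_{\cX}\ne0$, and let $A'$ be as in (\ref{ext}). Appending $[h_1I;\dots;h_cI]$ to $A$ and $A'$ adds $\|h\|_2^2$ to both $\|AP\|_2^2$ and $\|A'\|_2^2$. Hence $\bS_1\oplus\hur_c$ is lossless. Next, let $F\in\free_a$, and put $\mu:=\|[A;F]P\|_2$ and $D:=(\mu^2I-A'^HA')^{1/2}$. Then $\|Fx\|_2\le\|Dx\|_2$ for $x\in\cX$, so $FP=QDP$ for a contraction $Q$. The matrix $[A';QD]$ agrees with $[A;F]$ on $\cX$ and has norm at most $\mu$. Hence $\bS_1\oplus\free_a$ is lossless.

{\bf Necessity.} We treat the cases $\delta>0$ and $\delta=0$ in Theorems~\ref{pos} and~\ref{zero} below. If $\delta(\bS)=0$, Theorem~\ref{zero} gives the result. If $\delta(\bS)>0$, Theorem~\ref{pos} gives $\bS\simeq\cC\oplus\bS'$ with $\cC$ classical, $\bS'$ lossless and $\delta(\bS')=0$. In view of Theorem~\ref{zero} and Lemma~\ref{basic}(a), it remains to show that $\cC\oplus\wed$ is not lossless. In this structure $E_{e_1}\subset\K[e_1;0]$. The matrix $A:=[e_1e_2^T+\ep e_2e_1^T;\,W_{e_2}]$ has $\dist(Ae_1,E_{e_1})=\sqrt2$, and it is an isometry on $e_1^\perp$ by (\ref{wedge}). So (\ref{key}) fails. \eop

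\begin{remark}\rm
(a) The triple $(\cC,a,c)$ is unique. Indeed, $\delta$ tells whether $\cC$ is classical. If it is not, then $\cC=\{0\}$ exactly when $\nu_{n-1}=(n-1)\nu_1$. If it is, then $\cC=\herm$ exactly when $d$ does not divide $\nu_1$, and $\cC=\sksym$ exactly when some matrix of rank two in $\bS$ is not a sum of rank one matrices in $\bS$. Once $\cC$ is known, $\nu_1$ determines $a$ and $\nu_n$ determines $c$.

(b) The theorem does not say for which $m$ a given normal form occurs in $\K^{m\times n}$. For $\hur_c$ over $\R$, this is Hurwitz's problem on sums of squares \cite{Shapiro}. The case $m=n$ is taken up in Theorem~\ref{square}.
\end{remark}

The proofs of both remaining theorems use the following observation.

\begin{lemma}\label{lines}
Let $k\ge2$, and let $L$ be a real subspace of $\K^k$ that meets all lines in the same positive real dimension. Then $L=\K^k$.
\end{lemma}

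\pf This is clear for $\K=\R$. For $\K=\C$, the smooth map $(\theta,w)\mapsto e^{i\theta}w$ takes $\R\times L$ onto $\C^k$, so $\dim_\R L\ge2k-1$. Thus $L\cap iL\ne\{0\}$. So $L$ contains one line, and hence all lines. \eop

For a classical structure $\cC$, put $\cT:=i\R$ if $\cC=\herm$, put $\cT:=\R$ if $\cC=\sksym$ and $\K=\R$, and put $\cT:=\{0\}$ otherwise. Note that $\inp{Cx}{\tau x}=0$ for all $C\in\cC$, $\tau\in\cT$ and $x\in\K^n$.

\begin{theorem}[The case $\delta>0$]\label{pos}
Let $n\ge3$, and let $\bS\subset\K^{m\times n}$ be lossless with $\delta(\bS)>0$. Then $m\ge n$, and there are a classical structure $\cC$ and a unitary $M\in\K^{m\times m}$ such that
\begin{equation}\label{sandwich}
\{[C;0]:C\in\cC\}\subset M\bS\subset\{[C+\tau I;F]:C\in\cC,\ \tau\in\cT,\ F\in\K^{(m-n)\times n}\}.
\end{equation}
Moreover, $\bS\simeq\cC\oplus\bS'$, where $\bS'$ is lossless and $\delta(\bS')=0$.
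\end{theorem}

\pf {\bf Step 1: a map of lines.} Fix a unit vector $x$. By (\ref{key}), the quadratic form
\[
q_x(A):=\|A(I-xx^H)\|_F^2-\dist(Ax,E_x)^2
\]
is positive semidefinite on $\bS$. Therefore $\cN_x:=\{A\in\bS:q_x(A)=0,\ Ax\in E_x^\circ\}$ is a real linear space, and $A\mapsto A(I-xx^H)$ is injective on it. We claim that $\cN_x$ is the union of the spaces $\cG(x,w)$ over the unit vectors $w\perp x$.

By Lemma~\ref{basic}(c), $\cN_x$ contains this union. Conversely, let $A\in\cN_x$. By (\ref{key}), the Frobenius norm of $A(I-xx^H)$ is at most its spectral norm. Hence $A(I-xx^H)=bw^H$ for a unit vector $w\perp x$, and $\|b\|_2=\|Ax\|_2$. Let $e$ be the orthogonal projection of $b$ onto the real subspace $E_w$. Applying (\ref{key}) to $A-ew^H$ gives $\|b\|_2\le\|b-e\|_2$. So $e=0$ and $A\in\cG(x,w)$, as claimed.

Thus $\cN_x(I-xx^H)$ is a real linear space of matrices of rank at most one. Since $\delta>0$, it contains a nonzero matrix $bw^H$ for each unit vector $w\perp x$. If $bw^H$ and $b'w'^H$ are nonzero members with $w,w'$ independent, then $\K b=\K b'$, because their sum has rank at most one. As $\dim x^\perp\ge2$, all nonzero members have the same column space. This line depends only on $\K x$, and we denote it by $\ell(x)$.

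Choose a unit vector $b_x\in\ell(x)$. The real subspace $\{w\in x^\perp:b_xw^H\in\cN_x(I-xx^H)\}$ meets each line of $x^\perp$ in real dimension $\delta$. By Lemma~\ref{lines} it equals $x^\perp$, and $\delta=d$. Consequently $\cN_x$ consists of the matrices
\[
A_{x,w}=g_x(w)x^H+b_xw^H,\qquad w\in x^\perp,
\]
where $g_x:x^\perp\to\K^m$ is a real linear isometry. For a unit vector $w\perp x$ we have $A_{x,w}\in\cG(x,w)\subset\cN_w$, and so $g_x(w)\in\ell(w)$.

\vone\noindent{\bf Step 2: the scalar product.} If $\K=\C$, then $g_x(iw)$ and $g_x(w)$ lie in one line, have the same length and are orthogonal for $\inp{\cdot}{\cdot}$. Thus $g_x(iw)=\pm ig_x(w)$, and the sign is constant on the connected unit sphere of $x^\perp$. So, over either field, $g_x$ is a linear or conjugate linear isometry that induces $\ell$ on $x^\perp$. Since $n\ge3$, any two vectors lie in some $x^\perp$. Hence $\ell$ satisfies the hypothesis of Theorem~\ref{wigner}. Let $J$ be the isometry given by that theorem, and from now on take $b_x=Jx$.

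For nonzero $w\in x^\perp$ write $g_x(w)=\kappa(w)Jw$ with $\kappa(w)\in\K$. Additivity gives $\kappa(w)=\kappa(w+w')=\kappa(w')$ when $w,w'$ are independent. So $\kappa$ is a constant $\ep(x)$ of modulus one, and
\[
A_{x,w}=\ep(x)(Jw)x^H+(Jx)w^H .
\]
Let $x,w$ be orthonormal. Since $A_{w,x}\in\cG(x,w)$, we have $A_{w,x}=A_{x,\lambda w}$ for some $\lambda\in\K$. Applying both sides to $w$ and to $x$ gives $\bar\lambda=\ep(w)$ and $Jw=\ep(x)J(\lambda w)$. If $J$ is linear, it follows that $\ep(x)=\ep(w)$. If $J$ is conjugate linear, it follows that $\ep(x)\ep(w)=1$, and using a third unit vector orthogonal to $x$ and $w$ we get $\ep(x)=\ep(w)=\pm1$. Any two unit vectors are orthogonal to a common unit vector, so $\ep(x)=\ep$ is constant.

If $\K=\R$ or $J$ is conjugate linear, then $\ep=\pm1$, and we put $*:=T$ and $x^\sharp:=\bar x$. If $\K=\C$ and $J$ is linear, we put $*:=H$ and $x^\sharp:=x$. In the latter case choose $\omega$ with $\omega^2=\ep$ and let $J':=\omega J$. Then $A_{x,w}=J'(\omega w)x^H+(J'x)(\omega w)^H$, so we may assume that $\ep=1$. In all cases $\cC:=\{C:C^*=\ep C\}$ is classical, and there is a unitary $M$ with $MJx=[x^\sharp;0]$ for all $x$. Replacing $\bS$ by $M\bS$, we obtain
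\begin{equation}\label{Nx}
\cN_x=\{A_{x,w}:w\perp x\},\qquad A_{x,w}=[\ep w^\sharp x^H+x^\sharp w^H;\,0].
\end{equation}

\noindent{\bf Step 3: the second inclusion in (\ref{sandwich}).} Let $B=[B_1;B_2]\in\bS$ with $B_1\in\K^{n\times n}$. The form $q_x$ is semidefinite and vanishes at $A_{x,w}$, so its bilinear form vanishes on the pair $(A_{x,w},B)$. Since $A_{x,w}x\in E_x^\circ$, this says that
\[
\re(x^*B_1w)=\ep\,\re(w^*B_1x)=\ep\,\re(x^*B_1^*w).
\]
Put $D:=(B_1-\ep B_1^*)/2$. Replacing $w$ by its scalar multiples, we get $x^*Dw=0$ whenever $x\perp w$. Hence $Dw\in\K w^\sharp$ for every $w$. The additivity argument of Step~2 gives $Dw=\tau w^\sharp$ with $\tau$ constant. If $\K=\C$ and $*=T$, then $\tau=0$ because $D$ is complex linear. Otherwise $D=\tau I$, and $D^*=-\ep D$ gives $\tau\in\cT$. Finally, $B_1-D\in\cC$.

\vone\noindent{\bf Step 4: the first inclusion in (\ref{sandwich}).} The choices $x=e_j$, $w\in\K e_k$ in (\ref{Nx}) span the matrices of $\cC$ with zero diagonal. This settles $\cC=\sksym$. Let $\ep=1$. For $\cC=\sym$ over $\C$, the vectors $x=(e_j+\lambda e_k)/\sqrt2$ and $w=\mu(e_j-\lambda e_k)/\sqrt2$, with $\lambda\in\{1,i\}$ and $\mu\in\C$, give $\bar\mu(e_je_j^T\mp e_ke_k^T)$. This settles that case too.

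There remain $\cC=\herm$, and $\cC=\sym$ over $\R$. Here $x^\sharp=x$, and the choice $\lambda=\mu=1$ shows that $[C;0]\in\bS$ for all $C\in\cC$ of trace zero. We need one more matrix. Fix a unit vector $z$. By (\ref{Nx}), $[w;0]\in E_z^\circ$ for all $w\perp z$, so each element of $E_z$ has the form $[\gamma z;y]$. Some element has $\gamma\neq0$, since otherwise (\ref{key}) for $[nzz^H-I;0]$ at $z$ would read $n-1\le1$. Fix such an element.

Choose a unit vector $x$ such that $\alpha:=z^Hx$ satisfies $0<|\alpha|<1$, and a unit vector $w\perp x$ in $\spn(x,z)$. Decompose $[\gamma z;y]z^H$ according to (\ref{dec}) and apply it to $x$. This shows that $\alpha[\gamma z;y]\in E_x+\K[w;0]$. The upper blocks of the vectors in $E_x$ are multiples of $x$, so
\[
[\gamma|\alpha|^2x;\,\alpha y]\in E_x .
\]
The same argument with $x$ and $z$ exchanged gives $[\gamma|\alpha|^4z;\,|\alpha|^2y]\in E_z$. Comparing with $[\gamma z;y]$, we find that $[\gamma z;0]\in E_z$, that is, $[\gamma zz^H;0]\in\bS$. By Step~3 the skew-Hermitian part of $\gamma zz^H$ is a multiple of $I$, so $\gamma$ is real. Thus $\gamma zz^H$ lies in $\cC$ and has nonzero trace, which proves (\ref{sandwich}).

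Let $\bS'$ consist of the matrices of the form $[\tau I;F]$, $\tau\in\cT$, in $\bS$. By (\ref{sandwich}), $\bS\simeq\cC\oplus\bS'$. So $\bS'$ is lossless and $\delta(\bS')=d-\delta(\cC)=0$. \eop

For the case $\delta=0$ we need to factor a quadratic family of rank one matrices.

\begin{lemma}\label{rankone}
Let $V$ be a finite-dimensional real vector space, and let $R:V\to\K^{n\times n}$ have homogeneous quadratic polynomials as entries. Suppose that each $R(A)$ is positive semidefinite of rank at most one, and that the column spaces of these matrices do not all lie in one line. Then $R(A)=v(A)v(A)^H$ for a real linear map $v:V\to\K^n$.
\end{lemma}

\pf After a unitary change of basis, $R(A_0)=e_1e_1^H$ for some $A_0\in V$. Write $R=\mat{\rho&r^H\\ r&R'}$ with $\rho$ scalar, so that $\rho R'=rr^H$. Since $R'$ is semidefinite and $R'(A_0)=0$, we have $R'(A_0+tA)=t^2R'(A)$. Also $r(A_0+tA)=t\,u(A)+t^2r(A)$ with $u$ real linear. Comparing the coefficients of $t^2$ in $\rho R'=rr^H$ gives $R'=uu^H$. By hypothesis $u$ is not identically zero.

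Now $\rho\,uu^H=rr^H$, so $r(A)\in\K u(A)$ for all $A$. Hence $r_ju_k=r_ku_j$ in the ring of polynomials on $V$ with coefficients in $\K$. If two components $u_j,u_k$ are independent over $\K$, then $u_j$ divides $r_j$, and $r=\beta u$ for a linear polynomial $\beta$. Otherwise $u=\varphi u_0$ and $r=\psi u_0$ for a constant vector $u_0$ and polynomials $\varphi,\psi$ with $\psi\bar\psi=\rho\varphi\bar\varphi$. The linear polynomial $\varphi$ divides $\psi$ or $\bar\psi$. Replacing $\varphi$ by $\bar\varphi$ does not change $uu^H$, so again we may assume that $r=\beta u$. In both cases $\rho=\beta\bar\beta$, and we take $v=[\bar\beta;u]$. \eop

\begin{theorem}[The case $\delta=0$]\label{zero}
Let $n\ge3$, and let $\bS\subset\K^{m\times n}$ be lossless with $\delta(\bS)=0$. Then there are a subspace $\cW\subset\K^m$ and a structure $\bS_0$ with $P_{\cW}\bS_0=\{0\}$ such that
\[
\bS=\{A:\spn(A)\subset\cW\}+\bS_0\simeq\free_a\oplus\bS_0,\qquad a=\dim\cW .
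\]
For some $c\ge0$, either $\bS_0\simeq\hur_c$, or $n\ge4$ and $\bS_0\simeq\wed\oplus\hur_c$.
\end{theorem}

\pf Let $z,x$ be unit vectors and $y\in E_z$. Decompose $yz^H$ according to (\ref{dec}) in a plane containing $z$ and $x$, and apply it to $x$. Since $\delta=0$, this gives
\[
(z^Hx)E_z\subset E_x .
\]
If $\K=\C$, take a unit vector $w\perp z$ and use this inclusion along the cycle $z$, $(z+w)/\sqrt2$, $(z+iw)/\sqrt2$, $z$. The result is $\frac{1+i}4E_z\subset E_z$. So, over either field, each $E_z$ is a $\K$-linear subspace. It follows that $E_z=E_x$ whenever $z^Hx\ne0$, and hence all the $E_z$ are equal to one subspace $\cW$. Thus $\bS$ contains every matrix with columns in $\cW$, and $\bS_0:=(I-P_{\cW})\bS$ gives the stated decomposition.

The structure $\bS_0$ is lossless. From now on the numbers $\nu_j$ refer to $\bS_0$, so that $\nu_1=\nu_2=0$. Assume that $\bS_0\ne\{0\}$, and let $k\ge3$ be least with $\nu_k>0$. A matrix $A\in\bS_0$ is determined by its restriction to any subspace $\cX$ of dimension $n-k+1$. By (\ref{ext}), $\|AP_{\cX}\|_2=\|A\|_2$ for every such $\cX$. Taking the span of the last $n-k+1$ right singular vectors, we see that
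\begin{equation}\label{mult}
\|A\|_2^2\ \mbox{ is an eigenvalue of }A^HA\mbox{ of multiplicity at least }k .
\end{equation}
If $k=n$, then $\bS_0\simeq\hur_c$.

We note that if $2k>n$, then $\|A\|_2^2$ is a quadratic form on $\bS_0$. Indeed, by (\ref{mult}), for $A,B\in\bS_0$ the matrices $A+B$ and $A-B$ attain their norms at a common unit vector. Hence $\|A+B\|_2^2+\|A-B\|_2^2\le2\|A\|_2^2+2\|B\|_2^2$. Replacing $(A,B)$ by $(A+B,A-B)$ gives the reverse inequality, so the parallelogram law holds.

\vone\noindent{\bf Case I: $k=n-1$.} Then $n\ge4$. The map $R(A):=\|A\|_2^2I-A^HA$ is quadratic, with positive semidefinite values of rank at most one. For every unit vector $x$ there is a nonzero $A\in\bS_0$ with $Ax=0$, and then $R(A)=\|A\|_2^2\,xx^H$. By Lemma~\ref{rankone}, $R(A)=v(A)v(A)^H$ with $v$ real linear.

The quadratic form $\|A\|_2^2-\|v(A)\|_2^2$ is the least eigenvalue of $A^HA$. So it equals $\|h(A)\|_2^2$ for a real linear map $h$ of $\bS_0$ onto some $\R^c$, and
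\[
A^HA=W_{v(A)}^HW_{v(A)}+\|h(A)\|_2^2\,I .
\]
Hence $v$ is injective on $\ker h$. Also, for $x\neq0$, we have $Ax=0$ if and only if $h(A)=0$ and $v(A)\in\K x$. Thus $v(\ker h)$ meets every line in real dimension $\nu_{n-1}>0$. By Lemma~\ref{lines}, $v(\ker h)=\K^n$. So $(v,h):\bS_0\to\K^n\times\R^c$ is bijective, and $\bS_0\simeq\wed\oplus\hur_c$.

\vone\noindent{\bf Case II: $k\le n-2$.} We show that this cannot occur. Case~I, applied to $\bS_0[\cY]$ with $\dim\cY=k+1$, gives $\nu_k=d$ and $\nu_{k+1}\ge d(k+1)$. Replacing $\bS_0$ by $\bS_0[\cY]$ with $\dim\cY=k+2$, we may assume that $n=k+2<2k$. The spectral norm on $\bS_0$ is then Euclidean.

Let $V$ be the space of restrictions of the matrices in $\bS_0$ to a fixed plane. By (\ref{ext}), the spectral norm on $V$ is the quotient norm, so it too is Euclidean. For each unit vector $x$ in the plane, $V_x:=\{A\in V:Ax=0\}$ has real dimension $\nu_{k+1}-\nu_k\ge dk$. The $2$-by-$2$ matrix $R(A):=\|A\|_2^2I-A^HA$ is quadratic on $V$, positive semidefinite and singular, and it equals $\|A\|_2^2\,xx^H$ on $V_x$. By Lemma~\ref{rankone}, $R=vv^H$ with $v$ real linear. Then $v$ maps $V_x$ injectively into $\K x$. So $dk\le d$, a contradiction. \eop

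This finishes the proof of Theorem~\ref{main}. For square matrices the result takes the following form.

\begin{theorem}[Square structures]\label{square}
Let $n\ge3$. A structure $\bS\subset\K^{n\times n}$ is lossless if and only if one of the following holds.
\begin{itemize}
\item[(a)] $M\bS\in\{\sym,\sksym,\herm\}$ for a unitary $M\in\K^{n\times n}$.
\item[(b)] For a unitary $M\in\K^{n\times n}$, either $\K=\C$ and $M\bS=\herm+i\R I$, or $\K=\R$ and $M\bS=\sksym+\R I$.
\item[(c)] $\bS=\{A:\spn(A)\subset\cW\}$ for a subspace $\cW\subset\K^n$.
\item[(d)] $\bS$ is a Hurwitz--Radon space.
\item[(e)] $\K=\R$, and $\bS$ is equivalent to $\wed$ with $n\in\{4,7,8\}$, to $\wed\oplus\free_1$ with $n\in\{4,8\}$, or to $\wed\oplus\hur_1$ with $n=7$.
\end{itemize}
All six possibilities in (e) occur.
\end{theorem}

\pf The structures in (b) are equivalent to $\cC\oplus\hur_1$ with $\cC$ classical. So all the listed structures are lossless by Theorem~\ref{main}. Conversely, let $\bS$ be lossless. If $\delta>0$, then (\ref{sandwich}) gives (a) or (b). If $\delta=0$, apply Theorem~\ref{zero}. When $\bS_0\simeq\hur_c$, either $c=0$ and (c) holds, or $\bS_0$ contains a nonsingular matrix, so that $\cW=\{0\}$ and (d) holds.

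There remains $\bS_0\simeq\wed\oplus\hur_c$ with $n\ge4$. Let $A_v\in\bS_0$ correspond to $[W_v;0]$. It is real linear in $v$ and $A_vv=0$, so
\begin{equation}\label{alt}
A_vx=-A_xv .
\end{equation}
Suppose that $\K=\C$. By (\ref{alt}), $A_vx$ is complex bilinear. Polarizing $\|A_vx\|_2^2=\|W_vx\|_2^2$ in both variables shows that the $n(n-1)/2>n$ vectors $A_{e_j}e_k$, $j<k$, are orthonormal in $\C^n$. This is impossible, so $\K=\R$.

For $x\ne0$ we have $n\geq\dim\bS x=n-1+a+c$, so $a+c\le1$. If $c=1$, then $\bS$ contains an orthogonal matrix $U$ with $\inp{Ux}{A_vx}=0$ for all $v,x$. For $v\neq0$ the matrix $U^TA_v$ is then skew-symmetric of rank $n-1$, so $n$ is odd.

We now use Hurwitz's theorem \cite{Shapiro}: $\R^{N\times N}$ contains an $N$-dimensional Hurwitz--Radon space only if $N\in\{1,2,4,8\}$. Since $A_v$ is square, $R(v):=\|v\|_2^2I-A_vA_v^T$ is $\|v\|_2^2$ times the orthogonal projection onto the line $\ker A_v^T$, for $v\ne0$. Suppose that this line is spanned by a fixed unit vector $y$, as it is when $a=1$. Then the matrices $A_v+yv^T$ form an $n$-dimensional Hurwitz--Radon space, so $n\in\{4,8\}$ and $c=0$. Otherwise $a=0$, and Lemma~\ref{rankone} gives $R(v)=(Qv)(Qv)^T$, where $Q$ is orthogonal. Put $B_v:=Q^TA_v$. Then $v^TB_v=0$, and (\ref{alt}) gives $x^TB_vx=-x^TB_xv=0$. So $B_v$ is skew-symmetric, and the matrices
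\[
\mat{s&-v^T\\ v&sI+B_v},\qquad s\in\R,\ v\in\R^n,
\]
form an $(n+1)$-dimensional Hurwitz--Radon space. Hence $n=7$. This proves (e).

For existence, identify $\R^4$ and $\R^8$ with the quaternions and the octonions, and put $A_vx:=\mathrm{Im}(\bar vx)$. Then $\|A_vx\|_2^2=\|v\|_2^2\|x\|_2^2-(v^Tx)^2$, so these maps realize $\wed$. Adding all linear maps into the real axis realizes $\wed\oplus\free_1$. For $v$ and $x$ in the space $\R^7$ of imaginary octonions, the same formula realizes $\wed$ by skew-symmetric matrices. Adding $\R I$ realizes $\wed\oplus\hur_1$. \eop

\begin{remark}\rm
It is essential that $X$ may have many columns. Let $n\ge3$ and $\bS=\{A\in\K^{n\times n}:\tr(A)=0\}$. This structure is not lossless, since $nxx^H-I$ violates (\ref{key}). Yet it satisfies (\ref{ext}) whenever $p:=\dim\cX\le n/2$. To see this, let $P=P_{\cX}$ and $\|AP\|_2=1$, and choose an orthogonal projection $P'$ of rank $p$ with $P'AP=AP$. For each contraction $Q$, the matrix $AP+(I-P')Q(I-P)$ has norm one and agrees with $A$ on $\cX$. Let $s$ be the sum of the singular values of $PP'$, so that $|\tr(AP)|\le s$. By the CS decomposition, the singular values of $(I-P)(I-P')$ have sum $n-2p+s\ge s$. So $Q$ can be chosen to make the trace zero.
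\end{remark}

\subsection{Matrices with two columns}
Let $\bS\subset\K^{m\times2}$ be a structure. For a Hermitian $Z\in\K^{2\times2}$ and $A\in\bS$, let $L_ZA$ be the orthogonal projection of $AZ$ onto $\bS$. Then $L_Z$ is a symmetric operator on the Euclidean space $\bS$, and it is real linear in $Z$. The block identities in the next proof are familiar from the work of Ozeki and Takeuchi \cite{OT} on isoparametric hypersurfaces, where the same cubic relation occurs.

\begin{theorem}\label{two}
A structure $\bS\subset\K^{m\times2}$ is lossless if and only if $L_Z^3=L_Z$ for every $Z=xx^H-ww^H$ with $x,w$ orthonormal.
\end{theorem}

\pf Fix such a $Z$ and put $L:=L_Z$. Then $\inp{LA}{A}=\|Ax\|_2^2-\|Aw\|_2^2$. So the eigenspaces of $L$ for $1$ and $-1$ are $\bS_+:=E_xx^H$ and $\bS_-:=E_ww^H$, and $L^3=L$ holds exactly when $L$ vanishes on the invariant subspace $\cG(x,w)$. Necessity now follows from Lemma~\ref{basic}(c).

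For sufficiency we verify (\ref{ext}) for $\cX=\K x$. Let $e\in\bS_+$ and $g\in\cG(x,w)$ be the components of $A\in\bS$ in (\ref{dec}). For $f\in\bS_-$ with $\|f\|_F\le\|e\|_F$, the matrix $A':=e+f+g$ satisfies $A'x=Ax$ and $\|A'x\|_2^2-\|A'w\|_2^2=\|e\|_F^2-\|f\|_F^2\ge0$. It suffices to choose $f$ so that $\zeta(f):=(A'x)^HA'w=0$. Since $\zeta$ is real affine, its values form a compact convex subset of $\K$. So it is enough to find, for each $\lambda\in\K$ with $|\lambda|=1$, an admissible $f$ with $\re(\lambda\zeta(f))=0$.

Put $Z':=\lambda wx^H+\bar\lambda xw^H$ and $L':=L_{Z'}$, so that $\inp{L'A'}{A'}=2\,\re(\lambda\zeta(f))$. For real $s,t$ the matrix $sZ+tZ'$ has trace zero and square $(s^2+t^2)I$. By hypothesis,
\[
(sL+tL')^3=(s^2+t^2)(sL+tL').
\]
Write operators in block form relative to $\bS_+$, $\bS_-$, $\cG(x,w)$. The coefficient of $s^2t$ shows that the diagonal blocks of $L'$ vanish, say
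\[
L'=\mat{0&\alpha&\beta\\ \alpha^T&0&\gamma\\ \beta^T&\gamma^T&0}.
\]
The diagonal blocks of the coefficient of $st^2$, and the first diagonal block of the coefficient of $t^3$, give
\[
\alpha\alpha^T+2\beta\beta^T=I,\quad \alpha^T\alpha+2\gamma\gamma^T=I,\quad \beta^T\beta=\gamma^T\gamma,\quad \alpha\gamma\beta^T+\beta\gamma^T\alpha^T=0 .
\]
Put $\Gamma:=\beta\beta^T$. By the third identity, $\gamma=U\beta$, where $U:\bS_+\to\bS_-$ is isometric on the range of $\Gamma$ and zero on $\ker\Gamma$. Put $\Theta:=\alpha U$. The first two identities give $\Gamma\alpha=\alpha U\Gamma U^T$, and hence $\Gamma\Theta=\Theta\Gamma$. The fourth then gives $(\Theta+\Theta^T)\Gamma=0$. Since $\Theta$ commutes with $\Gamma$ and vanishes on $\ker\Gamma$, the operator $\Theta^T$ also vanishes there. Hence $\Theta^T=-\Theta$. Now $f:=-Ue$ is admissible, and
\[
\tfrac12\inp{L'A'}{A'}=-\inp{e}{\Theta e}+\inp{e}{\beta g}-\inp{Ue}{U\beta g}=0.\quad\blacksquare
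\]

The condition in Theorem~\ref{two} is preserved by $\oplus$. In particular, $\sym\oplus\sym$ is lossless for $n=2$. It is spanned by matrices of rank one and has $\delta=2d$, whereas a structure $\cC\oplus\free_a\oplus\hur_c$ spanned by matrices of rank one has $c=0$ and $\delta\le d$. So the hypothesis $n\ge3$ in Theorem~\ref{main} cannot be dropped.

\section{Applications of the classification}
We first return to (\ref{res}). Let $\bS\subset\K^{n\times n}$ be a structure, $A\in\bS$, $X\in\K^{n\times p}$ of full column rank, and $D\in\K^{p\times p}$. The structured backward error of the pair $(X,D)$ in the spectral norm is $\eta^{\bS}(A,X,D):=\sigma_2^{\bS}(X,XD-AX)$; see \cite{AA}. Its unstructured counterpart is $\eta(A,X,D):=\|(XD-AX)X^\dagger\|_2$.

\begin{corollary}
Let $n\ge3$. The equality $\eta^{\bS}(A,X,D)=\eta(A,X,D)$ holds for all $p$ and all $A,X,D$ for which the left side is finite if and only if $\bS$ is one of the structures in Theorem~\ref{square}.
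\end{corollary}

\pf Losslessness implies the equality. Conversely, the equality for $D=0$ is (\ref{ext}) for $\cX=\spn(X)$. \eop

Next we solve Problem 2. For a unitary $M$ with $M^*=\pm M$, where $*\in\{T,H\}$, the Jordan and Lie algebras of the scalar product $y^*Mx$ are
\[
\mathbb J=\{A:M^{-1}A^*M=A\},\qquad \mathbb L=\{A:M^{-1}A^*M=-A\}.
\]
These are the classes treated in \cite{AA}.

\begin{theorem}[Recognition]\label{recog}
Let $n\ge3$, and let $\bS\subset\K^{n\times n}$ be a structure that is not of the form $\{A:\spn(A)\subset\cW\}$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sigma_2^{\bS}(X,B)=\|BX^\dagger\|_2$ and $\sigma_F^{\bS}(X,B)\le\sqrt2\,\|BX^\dagger\|_F$ whenever $\bS(X,B)\neq\emptyset$.
\item[(ii)] $M\bS\in\{\sym,\sksym,\herm\}$ for a unitary $M$.
\end{itemize}
If these conditions hold and $\bS$ is closed under the product $AB+BA$ (resp., $AB-BA$), then $M^*=\pm M$ and $\bS=\mathbb J$ (resp., $\bS=\mathbb L$). Here $*=H$ if $M\bS=\herm$, and $*=T$ otherwise.
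\end{theorem}

\pf Theorem~\ref{aa} shows that (ii) implies (i). Condition (i) is invariant under equivalence, so we may test it on the normal form of Theorem~\ref{main}. Let $x$ be a unit vector. If $c>0$, take a nonzero $A$ in the summand $\hur_c$. Every $A'$ in the structure with $A'x=Ax$ has the same component in $\hur_c$, so $\|A'\|_F\ge\sqrt n\,\|Ax\|_2$. If $\cC=\wed$, take $A=W_v$ in that summand, with $v\perp x$ a unit vector. Then $W_{v'}x=W_vx$ forces $\|v'\|_2\ge1$, so $\|A'\|_F\ge\sqrt{n-1}\,\|Ax\|_2$, where $n\ge4$. In both cases the factor is at least $\sqrt3$, which contradicts (i). Only case (a) of Theorem~\ref{square} is left, and this is (ii).

Now let $M\bS=\cC=\{C:C^*=\ep C\}$, and suppose that $\bS$ is closed under $AB+sBA$, where $s=\pm1$. Put $N:=M^{-1}$. Then $C_1NC_2+sC_2NC_1\in\cC$ for all $C_1,C_2\in\cC$. With $D:=N^*-\ep sN$, this reads
\[
C_2DC_1+sC_1DC_2=0 .
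\]
Take $C_1=e_ie_j^T+\ep e_je_i^T$ and $C_2=e_ie_k^T+\ep e_ke_i^T$ with $i,j,k$ distinct. Row $j$ of the identity gives $e_i^TDC_2=0$, that is, $D_{ii}=D_{ik}=0$. Hence $D=0$ and $M^*=\ep sM$. The condition $(MA)^*=\ep MA$ defining $\bS$ now becomes $M^{-1}A^*M=sA$. \eop

\noindent{\bf Conclusion.} For real linear spaces of matrices with at least three columns, we have found, up to equivalence, all structures in which a solvable mapping problem can always be solved with the unstructured minimal spectral norm (Theorem~\ref{main}). For two columns these structures are described by a cubic identity (Theorem~\ref{two}). For square matrices of order at least three, adding the Frobenius bound of \cite{AA} leaves only the range constraints and the unitary multiples of the three classical structures. Apart from the range constraints, the Jordan and Lie algebras on that list are exactly those of \cite{AA} (Theorem~\ref{recog}).

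\end{document}
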